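# An n log log n Lower Bound for Stochastic Splitting Methods on Smooth Convex Finite Sums

Claude

*Autonomous unpublished manuscript*

## Abstract

In this paper, we determine how much each pass over the data can achieve for the stochastic Peaceman-Rachford method SS-PRSM and for its competitors. The loss is an average of $n$ convex $L$-smooth components, a solution lies within distance $D$ of the starting point, and the dimension is unrestricted. Algorithms may be randomized and adaptive, and we count only their value, gradient and proximal queries to components. For every fixed non-integer $p>1$, the best worst-case expected error after $pn$ queries is $\Theta(LD^2n^{-1+2^{-\lfloor p\rfloor}})$. The exponent therefore improves only at whole numbers of passes. Reaching error $LD^2/n$ takes $n\log_2\log_2n\pm O(n)$ queries. This improves the known $\Omega(n)$ lower bound, and shows that the $n\log\log n$ term in the best known upper bounds is necessary. We also find, up to an additive constant, how many full gradients are needed to turn the $O(1/\sqrt t)$ rate of $t\le n/2$ sampled gradients into $O(1/t)$.

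## 1 Introduction

We study the linearly constrained convex problem

$$
\min_{x\in\mathcal X,\,y\in\mathcal Y}\ \theta_1(x)+\theta_2(y)\quad\text{s.t.}\quad Ax+By=b,\qquad \theta_1(x)=\frac1n\sum_{i=1}^nf_i(x). \tag{1}
$$

Each $f_i$ is convex with an $L$-Lipschitz gradient, and some solution satisfies $\|x^*\|\le D$. When $n$ is large, the main cost is access to the components $f_i$.

The stochastic ADMM of Ouyang et al. [12] samples one component per step and has error $O(1/\sqrt t)$ after $t$ steps. Zhong and Kwok [19] obtained $O(1/t)$ by storing past gradients. Zhao et al. [18] replaced this storage by the stochastic variance reduced gradient (SVRG) of Johnson and Zhang [6]. Ma, Ma, Na and Peng [9] then combined SVRG with the strictly contractive Peaceman-Rachford method of He et al. [5]. For their method, SS-PRSM, they state an error of $O(1/k)$ after $k$ outer iterations. Every outer iteration begins with a full pass over the data. We ask how many such passes are really needed, and whether they could be shortened or overlapped.

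Upper bounds on the number of component gradients have improved steadily. For accuracy $\varepsilon\le LD^2/n$, Lan et al. [7] obtained an accelerated method whose initial phase costs $O(n\log n)$. Song et al. [14] reduced the total to

$$O\big(n\log\log n+\sqrt{nLD^2/\varepsilon}\big),$$

and Carmon et al. [3] reached the same bound by another route. Li [8] gave an $O(n)$ bound for accuracies down to order $n^{-1/2}$. Counting full and sampled gradients separately, Mahdavi et al. [10] obtained error $O(1/t)$ from $O(t)$ sampled and $O(\log t)$ full gradients.

To our knowledge, the best lower bound is $\Omega(n+\sqrt{nLD^2/\varepsilon})$, due to Woodworth and Srebro [16]; see also Han et al. [4]. At $\varepsilon=LD^2/n$ it is only $\Omega(n)$, so it allows a constant number of passes. We close this gap. Our results concern worst-case expected error in unrestricted dimension, for algorithms that learn about the $f_i$ through values, gradients and proximal points.

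1. For fixed non-integer $p>1$, the optimal error after $pn$ queries is $\Theta(LD^2n^{-1+2^{-\lfloor p\rfloor}})$. Theorem 1 also gives the dependence on the gradient noise at the solution.

2. Error $LD^2/n$ takes $n\log_2\log_2n\pm O(n)$ queries (Theorem 2). Together with [14, 16], this gives the complexity $\Theta(n\log\log n+\sqrt{nLD^2/\varepsilon})$ of minimizing a smooth convex finite sum over a ball, for large $n$ and all $\varepsilon\le LD^2/n$.

3. Suppose the noise at the solution is at most $LD$ and $n\ge2t$. With a fixed number $R$ of full gradients and $t$ component queries, the optimal error is $\Theta(LD^2t^{-1+2^{-R-1}})$. The rate $O(LD^2/t)$ takes $\log_2\log_2t\pm O(1)$ full gradients (Theorem 3).

The lower bounds are the new part. The upper bounds use the square-root recursion of [3, 14], with inner loops short enough that the passes can be counted exactly.

## 2 Background

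We first recall SS-PRSM and the earlier techniques that we use, and then define the oracle model.

### 2.1 Related Algorithms

In outer iteration $k$, SS-PRSM computes $\nabla\theta_1(x_k)$. It approximately minimizes a proximal augmented Lagrangian in $x$, using the estimates

$$\nabla f_i(h)-\nabla f_i(x_k)+\nabla\theta_1(x_k)$$

at inner iterates $h$. It then updates $y$ once and the multiplier twice. The variant SCG-PRSM [9] uses conjugate directions and a line search in the inner loop. Both methods access the loss only through values and gradients of components.

Our lower bound hides random orthogonal directions in a space of high dimension, as in [16]. Long queries are made harmless by a projection, in the spirit of Carmon et al. [2]. Chains whose next link appears in few samples were used by Arjevani et al. [1], and rare components also underlie the low-noise lower bound of Srebro et al. [15]. Doubly exponential schedules are familiar from batched bandits [13]. What is new here is a convex chain in which $k$ hidden components are balanced by about $\sqrt k$ further ones, and in which every link costs almost a whole pass.

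### 2.2 Notations

We write $[n]=\{1,\dots,n\}$. Two kinds of query are used.

- A *component query* $(i,x,\zeta)$ with $\zeta\ge0$ returns $z=\operatorname{prox}_{\zeta f_i}(x)$, $f_i(z)$ and $\nabla f_i(z)$. The case $\zeta=0$ gives the value and gradient at $x$.
- A *full query* at $x$ returns $f_i(x)$ and $\nabla f_i(x)$ for all $i$.

The algorithm chooses indices and points adaptively, and the points may lie anywhere. Randomness, memory and computation are free. So are all operations with $\theta_2,A,B,b,\mathcal X,\mathcal Y$.

Let $\theta^*$ be the optimal value of (1) and fix any $\rho\ge0$. As in [9], the error of an output $(x,y)\in\mathcal X\times\mathcal Y$ is

$$\theta_1(x)+\theta_2(y)-\theta^*+\rho\|Ax+By-b\|^2 .$$

For $x\in\mathcal X$ let $\psi(x)=\inf\{\theta_2(y):y\in\mathcal Y,\ Ax+By=b\}$, and let $\psi=+\infty$ outside $\mathcal X$.

We use two standard facts. For a nonempty closed convex set $C$ with projection $P_C$, the function $\frac12\operatorname{dist}(x,C)^2$ is convex and $1$-smooth, with gradient $x-P_Cx$. Every convex $1$-smooth function $f$ satisfies [11, Theorem 2.1.5]

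$$f(x)-f(x')-\langle\nabla f(x'),x-x'\rangle\ge\tfrac12\|\nabla f(x)-\nabla f(x')\|^2. \tag{2}$$

## 3 Hard Instances and a Matching Method

### 3.1 The Nested Instance

Fix $\delta\in(0,\frac12]$, an integer $R\ge0$ and a real number $H\le n$ such that

$$K:=H^{2^{-R}}\ge 2048/\delta^2. \tag{3}$$

Let $Q$ be the largest multiple of $16$ that does not exceed $\delta K$. Then $Q\ge\delta K/2\ge1024/\delta$. Set

$$s=\frac{\delta}{144},\qquad \omega_r=2^{r-R-1}\quad(0\le r\le R+1),$$

$$k_r=\frac{Q^{2^{R+1-r}}}{16},\quad s_r=s\omega_r^2\quad(1\le r\le R+1),\qquad k_0=n,\quad s_0=\frac{k_1s_1}{\sqrt n}.$$

The variable $x=(x^{(0)},\dots,x^{(R)})$ has $R+1$ blocks, each of dimension

$$d=n+\left\lceil\frac{8n(n+1)(R+1)}{\tau^2}\right\rceil,\qquad\text{where }\ \tau=\frac{\delta\omega_1^2}{512\sqrt n}.$$

Let $P$ be the projection onto the product of balls

$$\mathcal M=\{x:\ \|x^{(r)}\|\le\omega_r+s\omega_r^2\ \text{ for }0\le r\le R\}.$$

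This set lies in the unit ball.

Put $I_0=[n]$, and choose disjoint sets $I_1,\dots,I_{R+1}\subset[n]$ with $|I_r|=k_r$ uniformly at random. Inequality (8) below shows that they fit. Independently of the sets and of each other, choose uniformly random orthonormal families $v_{1,r},\dots,v_{n,r}$, one in each block $r$. Define

$$u_r=\frac1{\sqrt{k_r}}\sum_{i\in I_r}v_{i,r},\qquad x^*=\sum_{r=0}^R\omega_ru_r .$$

For $i\in I_r$ with $r\ge1$, define

$$
(a_i,b_i)=\begin{cases}\big(u_{r-1}-v_{i,r},\ \ \omega_{r-1}-\omega_r/\sqrt{k_r}-2s_r\big),&r\le R,\\[2pt] \big(u_R,\ \ \tfrac12-s\big),&r=R+1,\end{cases}
$$

and let $C_i=\{x\in\mathcal M:\langle a_i,x\rangle\le b_i\}$. For all other $i$, let $C_i=\mathcal M$. The components are

$$f_i(x)=\tfrac12\operatorname{dist}(x,C_i)^2-s_0\langle v_{i,0},x\rangle. \tag{4}$$

We complete (1) with $\theta_2=0$, $A=I$, $B=-I$ and $b=0$. The sets $\mathcal X=\mathcal Y$ may be the whole space or the unit ball. In either case, the error of $(x,y)$ is at least $\theta_1(x)-\theta^*$.

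The idea is as follows. The half-spaces belonging to $I_{r+1}$ become visible only at points that are well aligned with $u_r$. Making a query longer does not help, because visibility depends only on its projection onto $\mathcal M$. Good alignment requires nearly all the vectors belonging to $I_r$, and finding them takes nearly $n$ queries. Those $k_r$ orthogonal vectors have a sum of length $\sqrt{k_r}$, which balances about $\sqrt{k_r}$ components at the next level.

### 3.2 Restarted SVRG

The matching method is proximal SVRG [17], restarted from the origin in every epoch. When $A=I$, $B=-I$, $b=0$ and $\mathcal X,\mathcal Y$ are the whole space, as in the experiments of [9], we have $\psi=\theta_2$.

**Algorithm 1** Restarted SVRG

> **for** $r=0,1,\dots,R$ **do**
>
> 1. If $r\ge1$, compute $\nabla\theta_1(\tilde x_{r-1})$.
> 2. Set $h_0=0$. For $m=0,\dots,M_r-1$, draw $i\in[n]$ uniformly and set
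> $$h_{m+1}=\operatorname{prox}_{\eta_r\psi}\big(h_m-\eta_r(\nabla f_i(h_m)+c_i)\big).$$
> Here $c_i=0$ if $r=0$, and $c_i=\nabla\theta_1(\tilde x_{r-1})-\nabla f_i(\tilde x_{r-1})$ otherwise.
> 3. Set $\tilde x_r=\frac1{M_r}\sum_{m=1}^{M_r}h_m$, or $\tilde x_r=0$ if $M_r=0$.
>
> **end for**
>
> Return $\tilde x_R$ and a point $y$ attaining $\psi(\tilde x_R)$.

## 4 Complexity Analysis

This section states the lemmas and the theorems that follow from them. Complete proofs are in the supplementary material after the references.

**Assumptions.** The class of problems has parameters $n$, $L>0$, $D>0$ and $\sigma\in(0,\infty]$, which the algorithm knows. The dimension is arbitrary.

1. Each $f_i$ is convex and $L$-smooth on the whole space.
2. The function $\psi$ is closed, proper and convex, and the infimum defining it is attained whenever it is finite.
3. Some minimizer $x^*$ of $\theta_1+\psi$ satisfies $\|x^*\|\le D$ and $\frac1n\sum_i\|\nabla f_i(x^*)-\nabla\theta_1(x^*)\|^2\le\sigma^2$.

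Taking $\sigma=\infty$ removes the noise assumption.

**Lemma 1.** Every realization of (4) satisfies $\nabla\theta_1(x^*)=0$, and satisfies the assumptions with $L=D=1$ and $\sigma=H/\sqrt n$.

**Lemma 2.** In the instance (4), if $Px\in C_i$ for all $i\in I_{R+1}$, then

$$\theta_1(x)-\theta_1(x^*)\ge\frac{Qs^3}{16n}.$$

Call an algorithm *staged* if it works in stages $0,\dots,R$ as follows. Stage $r$ contains at most $T_r=\lceil(1-\delta\omega_r)n\rceil$ component queries. It ends with one full query if $r<R$, and with the output if $r=R$.

**Lemma 3.** Run any randomized staged algorithm on the random instance (4). With probability at least $1/2$, its output $\hat x$ satisfies $P\hat x\in C_i$ for all $i\in I_{R+1}$.

**Lemma 4.** Let $t\ge2^{R+1}$ and $G\ge1$ be real numbers with $G\ge\min\{t,\sigma\sqrt t/(LD)\}$. If $R=0$, suppose also that $G\ge\sigma\sqrt t/(LD)$. Under the assumptions, there are $M_r,\eta_r$ for which Algorithm 1 uses $R$ full gradients and at most $2t$ other component queries, and returns a feasible pair with expected error at most $800LD^2G^{2^{-R}}/t$.

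Let $\mathcal E(T)$ be the infimum of the worst-case expected error over randomized algorithms that make at most $T$ component queries. Here a full gradient costs $n$ queries. From now on, set

$$H=\min\left\{n,\ \frac{\sigma\sqrt n}{LD}\right\}.$$

**Theorem 1.** Let $\delta\in(0,\frac12]$, and let $R\ge0$ be an integer with $H^{2^{-R}}\ge2048/\delta^2$. If $R=0$, suppose that $\sigma\le LD\sqrt n$. Then for $(R+\delta)n\le T\le(R+1-\delta)n$,

$$10^{-9}\delta^4\,\frac{LD^2}{n}H^{2^{-R}}\ \le\ \mathcal E(T)\ \le\ \frac{1600}{\delta}\,\frac{LD^2}{n}H^{2^{-R}}. \tag{5}$$

The constants do not depend on $R$. We can therefore locate the query complexity $N(\varepsilon)=\min\{T\in\mathbb Z_{\ge0}:\mathcal E(T)\le\varepsilon\}$ to within a bounded number of passes.

**Theorem 2.** Suppose that $H\ge2$, and put

$$\Lambda=\max\left\{0,\ \log_2\log_2H-\log_2\log_2\Big(2+\frac{n\varepsilon}{LD^2}\Big)\right\}.$$

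For every $\varepsilon>0$, we have $N(\varepsilon)\ge(\Lambda-7)n$. For $\varepsilon\ge LD^2/n$, we have $N(\varepsilon)\le(\Lambda+C)n$ with an absolute constant $C$. In particular, for $\sigma\ge LD$,

$$N(LD^2/n)=n\log_2\log_2n\pm O(n).$$

**Corollary 1.** Consider minimizing an average of $n$ convex $L$-smooth functions over a ball of radius $D$, in unrestricted dimension, with component values and gradients queried in that ball. For all sufficiently large $n$ and all $\varepsilon\le LD^2/n$, the randomized complexity of reaching expected error $\varepsilon$ is

$$\Theta\big(n\log\log n+\sqrt{nLD^2/\varepsilon}\big).$$

Finally we count outer and inner work separately. Let $\mathcal E(R,t)$ be the optimal worst-case expected error with at most $R$ full queries and at most $t$ component queries.

**Theorem 3.** Let $n\ge2t$ and $H_t=\min\{t,\sigma\sqrt t/(LD)\}$. Suppose that $H_t^{2^{-R}}\ge8192$, and if $R=0$, that $\sigma\le LD\sqrt t$. Then

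$$10^{-11}\,\frac{LD^2}{t}H_t^{2^{-R}}\ \le\ \mathcal E(R,t)\ \le\ 1600\,\frac{LD^2}{t}H_t^{2^{-R}}.$$

Moreover, let $\sigma\ge LD$, $n\ge2t$ and $t\ge64$, with $R$ arbitrary. Error at most $C'LD^2/t$ requires $R\ge\log_2\log_2t-O_{C'}(1)$, while $R=\lceil\log_2\log_2t\rceil$ gives error $O(LD^2/t)$.

## 5 Consequences for Stochastic Splitting Methods

Table 1 lists the first cases of Theorem 1.

**Table 1.** Optimal error in units of $LD^2$ after $pn$ queries, for fixed $p$ and large $n$, up to constants depending on $p$.

| Noise | $0<p<1$ | $1<p<2$ | $2<p<3$ | $3<p<4$ |
|---|---|---|---|---|
| $\sigma=LD$ | $n^{-1/2}$ | $n^{-3/4}$ | $n^{-7/8}$ | $n^{-15/16}$ |
| $\sigma=LD\sqrt n$ | $1$ | $n^{-1/2}$ | $n^{-3/4}$ | $n^{-7/8}$ |

The hard instances use the constraint $x-y=0$, as do the experiments of [9]. For $\sigma=LD$, their component gradients have norm at most $3LD$ on the ball of radius $D$. Assuming a bounded domain and gradients bounded by $3LD$ therefore does not avoid the first row.

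With its constant held fixed, the $O(1/k)$ bound stated for SS-PRSM certifies error $1/n$ after order $n$ passes. Theorem 2 shows that the best possible number is $\log_2\log_2n\pm O(1)$. Relaxation factors, conjugate directions, line searches and stored gradients cannot reduce it, since all of them fit the model of Section 2.2.

## 6 Conclusion and future work

We have proved matching bounds for the early passes of randomized methods on smooth convex finite sums. In the range of Theorem 1, each completed pass takes a square root of the error measured in units of $LD^2/n$. This makes the $n\log\log n$ term necessary.

These are oracle bounds, and the hard instances have dimension polynomial in $n$. They do not cover methods that read an explicit description of the components, and the upper bounds do not charge for handling the constraint. We leave open the rate at integer values of $p$, the case of small dimension, and the case of a prescribed loss such as the logistic loss.

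## Supplementary Material

Replacing each function $f$ by $LD^2f(\cdot/D)$ multiplies objective gaps by $LD^2$ and gradient noise by $LD$. We therefore take $L=D=1$ throughout.

### A. Proof of Lemma 1

We first record three properties of the parameters:

$$s_r\sqrt{k_r}=s_{r+1}k_{r+1}\qquad(0\le r\le R), \tag{6}$$

$$\sqrt{k_r}\ge\frac{128}{\delta\omega_r}\qquad(1\le r\le R), \tag{7}$$

$$1+\sum_{r=1}^{R+1}k_r\le\frac{\delta\omega_0H}2\le\frac{\delta\omega_0n}{2}. \tag{8}$$

For $r=0$, (6) is the definition of $s_0$. For $r\ge1$, it follows from $\sqrt{k_r}=4k_{r+1}$ and $s_{r+1}=4s_r$.

For (7), put $j=R+1-r\ge1$. Since $2^{j-1}\ge j$,

$$\omega_r\sqrt{k_r}\ge\tfrac14(Q/2)^j\ge Q/8\ge128/\delta .$$

For (8), note that $k_{r+1}\le k_r/2$ for $r\ge1$, so $\sum_{r\ge1}k_r\le2k_1$. Using $\delta\le\frac12$ and $2^R-1\ge R$,

$$1+2k_1\le\frac{Q^{2^R}}4\le\frac{\delta^{2^R}H}4\le\frac{\delta2^{-R}H}4=\frac{\delta\omega_0H}2 .$$

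Each $f_i$ is convex and $1$-smooth. Also $x^*\in\mathcal M$, so $\|x^*\|\le1$.

Let $i\in I_r$ with $r\ge1$. The definition of $b_i$ gives $\langle a_i,x^*-s_ra_i\rangle=b_i$. Hence $x^*-s_ra_i$ is the projection of $x^*$ onto the half-space $\langle a_i,x\rangle\le b_i$. This point lies in $\mathcal M$: block $r-1$ has norm $\omega_{r-1}-s_r\ge0$, block $r$ (if present) has norm at most $\omega_r+s_r$, and the other blocks are unchanged. It is therefore also the projection onto $C_i$.

It follows that $\nabla f_i(x^*)=g_i-s_0v_{i,0}$, where $g_i=s_ra_i$ for $i\in I_r$ with $r\ge1$, and $g_i=0$ otherwise. By (6),

$$n\nabla\theta_1(x^*)=\sum_{r=0}^R\big(s_{r+1}k_{r+1}-s_r\sqrt{k_r}\big)u_r=0 .$$

At most $2k_1$ of the $g_i$ are nonzero, and $\|g_i\|^2\le2s^2$. Since $k_1\le H$ by (8),

$$\frac1n\sum_i\|\nabla f_i(x^*)\|^2\le2s_0^2+\frac{8k_1s^2}n\le\frac{10s^2k_1^2}n\le\frac{H^2}n .\qquad\square$$

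### B. Proof of Lemma 2

Write $p=Px$ and let $i\in I_{R+1}$. Since $p\in C_i\subset\mathcal M$, the point $p$ is also the projection of $x$ onto $C_i$. Thus

$$\nabla f_i(x)-\nabla f_i(x^*)=x-p-su_R .$$

We claim that this vector has squared norm at least $2s^3$. If $x^{(R)}=p^{(R)}$, its block $R$ has squared norm $s^2\ge2s^3$.

Otherwise $\|p^{(R)}\|\ge\omega_R=\frac12$, and $x^{(R)}-p^{(R)}=\ell e$ with $\ell>0$ and $e=p^{(R)}/\|p^{(R)}\|$. The inequality $\langle u_R,p\rangle\le\frac12-s$ gives $\langle u_R,e\rangle\le1-2s$. Hence

$$\|\ell e-su_R\|^2\ge\ell^2-2\ell s(1-2s)+s^2\ge s^2\big(1-(1-2s)^2\big)\ge2s^3 .$$

Now average (2) over all components, with $x'=x^*$. The linear terms sum to zero by Lemma 1. Each of the $k_{R+1}=Q/16$ components in $I_{R+1}$ contributes at least $s^3/n$, and the others contribute nonnegative amounts. $\square$

### C. Proof of Lemma 3

Fix the random seed of the algorithm. We may assume that the algorithm respects its stage limits whatever answers it receives. We run it against a simulated oracle, and show that this run agrees with the true run with probability at least $1/2$.

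**The simulation.** *Level $r$* consists of $I_r$ and, for $r\le R$, the vectors $v_{i,r}$ with $i\in I_r$. At the start of stage $r$, exactly the levels below $r$ have been exposed.

During stage $r$, let $\tilde f_i=f_i$ if $i\in I_1\cup\dots\cup I_r$. For every other $i$, let $\tilde f_i$ be the function (4) with $\mathcal M$ in place of $C_i$. The simulation acts as follows.

- For a component query with index $i$, it exposes whether $i\in I_r$, and if so it exposes $v_{i,r}$. It answers using $\tilde f_i$. If $z$ is the returned point, it records the *test point* $Pz$.
- For a full query at $x$, it first records the test point $Px$. It then exposes the rest of level $r$ and answers using the functions $\tilde f_i$.
- For the output $\hat x$, it records the test point $P\hat x$.

The number $b_i$ depends only on the level of $i$. For $i\in I_l$ with $1\le l\le r$, the vector $a_i$ is determined by $v_{i,l}$ and the fully exposed level $l-1$. Hence every answer and every test point is a function of the data exposed at the time it is produced.

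**Step 1: many vectors remain hidden.** Let $E_1$ be the following event: for every $0\le r\le R$, at least $\delta\omega_rk_r/4$ vectors of level $r$ are unexposed after all component queries of stage $r$.

For $r=0$ this always holds, because $n-T_0\ge\delta\omega_0n-1\ge\delta\omega_0n/2$ by (8).

Let $r\ge1$ and condition on the past at the start of stage $r$. The set $I_r$ is a uniform $k_r$-subset of $J=[n]\setminus(I_1\cup\dots\cup I_{r-1})$. By (8), $|J|-T_r\ge\delta\omega_rn/2$. The stage inspects at most $T_r$ indices of $J$. For the analysis, inspect further indices until there are exactly $T_r$.

After each inspection, the remaining members of $I_r$ are uniformly placed among the uninspected indices of $J$. So the number $Y$ of members never inspected is hypergeometric, even though the inspections are adaptive. Its mean is at least $\delta\omega_rk_r/2$, and its variance is at most its mean. Chebyshev's inequality and (7) give

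$$\Pr\big(Y<\delta\omega_rk_r/4\big)\le\frac8{\delta\omega_rk_r}\le\frac{8\delta\omega_r}{128^2}.$$

Summing over $r$ yields $\Pr(E_1^c)\le1/4$.

**Step 2: hidden vectors are almost orthogonal to test points.** Let $E_2$ be the event that $|\langle v,p\rangle|\le\tau$ for every test point $p$ and every level vector $v$ that is unexposed when $p$ is recorded.

Condition on all the sets $I_l$ and on the data exposed so far. This fixes $p$, and $\|p\|\le1$. Each decision about what to expose has depended only on the sets and on earlier exposed data. Hence $v$ is uniform on the unit sphere of the orthogonal complement, within its block, of the exposed vectors. This subspace has dimension at least $d-n$, so

$$\mathbb E\langle v,p\rangle^2\le\frac1{d-n}.$$

There are at most $2n$ level vectors and at most $(R+1)(n+1)$ test points. Markov's inequality and the choice of $d$ give $\Pr(E_2^c)\le1/4$.

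**Step 3: later half-spaces are inactive.** Assume $E_1\cap E_2$. Let $p$ be a test point of stage $r$, and let $i\in I_l$ with $l>r$. We show that $p\in C_i$.

When $p$ is recorded, a fraction at least $\delta\omega_{l-1}/4$ of the vectors of level $l-1$ is unexposed. For $l-1=r$ this follows from $E_1$, and for $l-1>r$ none of them is exposed. The exposed part of the sum defining $u_{l-1}$ therefore has norm at most

$$\sqrt{1-\delta\omega_{l-1}/4}\le1-\delta\omega_{l-1}/8 .$$

By $E_2$, the unexposed part contributes at most $\tau\sqrt n$ to $\langle u_{l-1},p\rangle$. If $l\le R$, we also have $|\langle v_{i,l},p\rangle|\le\tau$. Using $p\in\mathcal M$, $\omega_{l-1}=\omega_l/2$ and $2\tau\sqrt n\le\delta\omega_l^2/256$, we obtain

$$
\begin{aligned}
\langle a_i,p\rangle&\le\Big(1-\frac{\delta\omega_{l-1}}8\Big)\big(\omega_{l-1}+s\omega_{l-1}^2\big)+2\tau\sqrt n\\
&\le\omega_{l-1}-\omega_l^2\Big(\frac\delta{32}-\frac s4-\frac\delta{256}\Big).
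\end{aligned}
$$

On the other hand,

$$b_i\ge\omega_{l-1}-\omega_l^2\Big(\frac\delta{128}+2s\Big).$$

This follows from (7) for $l\le R$, and directly from the definition for $l=R+1$. Since $9s/4=\delta/64$,

$$b_i-\langle a_i,p\rangle\ge\delta\omega_l^2\Big(\frac1{32}-\frac1{256}-\frac1{128}-\frac1{64}\Big)=\frac{\delta\omega_l^2}{256}>0 .$$

Thus $p\in C_i$.

**Step 4: the two runs agree.** In stage $r$, the functions $f_i$ and $\tilde f_i$ can differ only if $i\in I_l$ for some $l>r$. Let $z$ be a point at which the simulation evaluates such a component. On $E_1\cap E_2$, Step 3 gives $Pz\in C_i$, so $P_{C_i}z=Pz$. Hence $f_i$ and $\tilde f_i$ have the same value and gradient at $z$.

The proximal point is the unique solution of $z+\zeta\nabla f_i(z)=x$, so the proximal answers also agree. By induction over the queries, the simulated run equals the true run on $E_1\cap E_2$. This event has probability at least $1/2$. Step 3, applied to the last test point with $l=R+1$, completes the proof. $\square$

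### D. Proof of Lemma 4

Define

$$\Gamma(x)=\theta_1(x)+\psi(x)-\theta^*,\qquad \Delta(x)=\theta_1(x)-\theta_1(x^*)-\langle\nabla\theta_1(x^*),x-x^*\rangle .$$

Since $-\nabla\theta_1(x^*)\in\partial\psi(x^*)$, we have $\Delta\le\Gamma$. Smoothness gives $\Delta(0)\le\frac12$.

**One epoch.** Consider an epoch with $M\ge1$ steps and step size $\eta\le1/8$, and condition on its start. Put

$$V=\frac1n\sum_i\|\nabla f_i(x^*)+c_i-\nabla\theta_1(x^*)\|^2 .$$

In epoch $0$ we have $V\le\sigma^2$. In epoch $r\ge1$, $V$ is the variance of $\nabla f_i(x^*)-\nabla f_i(\tilde x_{r-1})$, so (2) gives $V\le2\Delta(\tilde x_{r-1})$.

Let $\xi_m=\nabla f_i(h_m)+c_i-\nabla\theta_1(h_m)$. Given $h_m$, it has mean zero, and by (2),

$$\mathbb E\|\xi_m\|^2\le\mathbb E\|\nabla f_i(h_m)+c_i-\nabla\theta_1(x^*)\|^2\le4\Delta(h_m)+2V .$$

The optimality condition of the proximal step, with the convexity and smoothness of $\theta_1$, gives

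$$\Gamma(h_{m+1})\le\frac{\|h_m-x^*\|^2-\|h_{m+1}-x^*\|^2}{2\eta}-\frac{\|h_{m+1}-h_m\|^2}{4\eta}+\langle\xi_m,x^*-h_{m+1}\rangle .$$

The last two terms sum to at most $\langle\xi_m,x^*-h_m\rangle+\eta\|\xi_m\|^2$. Take expectations and sum over $m$. With $S=\sum_{m=1}^M\mathbb E\Gamma(h_m)$, we get

$$S\le\frac1{2\eta}+2\eta MV+4\eta\Big(\frac12+S\Big).$$

Since $4\eta\le\frac12$ and $\Gamma$ is convex, the average iterate has expected gap at most $2/(\eta M)+4\eta V$.

Now remove the conditioning. If $\mathbb EV\le\nu^2$, the choice $\eta=\min\{1/8,\,1/(\nu\sqrt M)\}$ gives

$$\mathbb E\Gamma(\tilde x_r)\le\frac{16}M+\frac{6\nu}{\sqrt M}. \tag{9}$$

**The recursion.** Take $M_r=\lfloor t\omega_r\rfloor\ge t\omega_r/2$, so that $\sum_{r=0}^RM_r\le t$. Define

$$e_r=\frac{400\,G^{2^{-r}}}{t\omega_r}.$$

If $G\ge\sigma\sqrt t$, apply (9) with $\nu=G/\sqrt t$ to get $\mathbb E\Gamma(\tilde x_0)\le41G/(t\omega_0)\le e_0$. Otherwise $G\ge t$ and $R\ge1$. We then take $M_0=0$ instead, which gives $\Delta(\tilde x_0)\le\frac12\le e_0$. In both cases $\mathbb E\Delta(\tilde x_0)\le e_0$.

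Suppose that $r\ge1$ and $\mathbb E\Delta(\tilde x_{r-1})\le e_{r-1}$. Applying (9) with $\nu^2=2e_{r-1}$ gives

$$\mathbb E\Delta(\tilde x_r)\le\mathbb E\Gamma(\tilde x_r)\le\frac{32+6\sqrt{3200}\,G^{2^{-r}}}{t\omega_r}\le e_r .$$

Finally, $e_R=800G^{2^{-R}}/t$. The returned pair is feasible, so its error is $\Gamma(\tilde x_R)$. Each inner step uses at most two component queries. $\square$

### E. Proofs of the Theorems

The error on the instance (4) is nonnegative. By Lemmas 2 and 3, every staged algorithm has expected error at least

$$\frac12\cdot\frac{Qs^3}{16n}\ge\frac{\delta^4K}{64\cdot144^3\,n}\ge10^{-9}\delta^4\,\frac{H^{2^{-R}}}n \tag{10}$$

on the random instance, and hence on some realization of it. By Lemma 1 and $H\le\sigma\sqrt n$, that realization satisfies the assumptions.

**Proof of Theorem 1.** We have $\sum_{r=0}^RT_r\ge(R+1-\delta)n\ge T$. So any algorithm with $T$ component queries can be cut into stages, with dummy full queries inserted between them. The lower bound is then (10).

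For the upper bound, use Lemma 4 with $t=\delta n/2$ and $G=H$. The condition $t\ge2^{R+1}$ follows from $n\ge H\ge(2048/\delta^2)^{2^R}$. The method makes at most $Rn+\delta n\le T$ queries. $\square$

**Proof of Theorem 2.** Put $\kappa=n\varepsilon$. The lower bound is trivial if $\Lambda\le7$. Otherwise take $R=\lfloor\Lambda\rfloor-6\ge1$ and $\delta=\frac12$. Then

$$H^{2^{-R}}\ge(2+\kappa)^{64}\ge2^{63}(2+\kappa).$$

Theorem 1 applies and gives $\mathcal E((R+\frac12)n)>\varepsilon$. Hence $N(\varepsilon)\ge Rn\ge(\Lambda-7)n$.

For $\kappa\ge1$, put $c=2400^2$ and apply Lemma 4 with $R=\lceil\Lambda\rceil+1$, $t=cn$ and $G=cH$. The lemma applies because $2^{R+1}\le8\log_2H\le t$. Moreover,

$$G^{2^{-R}}\le\sqrt c\,(2+\kappa)\le3\sqrt c\,\kappa .$$

The error is thus at most $2400\kappa/(\sqrt c\,n)=\varepsilon$, and the number of queries is at most $(\Lambda+2+2c)n$.

If $\sigma\ge1$, then $\sqrt n\le H\le n$. At $\kappa=1$ this gives $\Lambda=\log_2\log_2n\pm O(1)$. $\square$

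**Proof of Corollary 1.** The lower bound of Theorem 2 holds with $\mathcal X$ equal to the unit ball. With $\sigma=\infty$ and $\varepsilon\le1/n$, it gives at least $(\log_2\log_2n-8)n$ queries.

For the problem class of the corollary, Woodworth and Srebro [16] prove that every randomized algorithm needs $\Omega(n+\sqrt{n/\varepsilon})$ queries in sufficiently high dimension. The larger of these two bounds is at least half their sum.

Song et al. [14] reach expected error $\varepsilon\le1/n$ with $O(n\log\log n+\sqrt{n/\varepsilon})$ component gradients. Their result covers convex $1$-smooth components, a closed convex regularizer, and an initial point within distance $1$ of a solution. Taking the regularizer to be the indicator function of the ball gives the upper bound. $\square$

**Proof of Theorem 3.** Build the instance with $n_0=2t$ components, $\delta=\frac12$ and $H_t$ in place of $H$. Every stage then allows at least $\frac34n_0\ge t$ component queries. So an algorithm with $R$ full queries and $t$ component queries is staged, and (10) applies with $n_0$ in place of $n$.

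To obtain $n$ components, take $\lfloor n/n_0\rfloor$ copies of each function and fill the remaining places with zero functions. This multiplies $\theta_1$ by a factor of at least $\frac12$ and does not increase the noise at $x^*$. Every query to the larger instance can be answered with at most one query of the same kind to the smaller one. The lower bound follows, since $10^{-9}/(16\cdot2\cdot2)\ge10^{-11}$.

The upper bound is Lemma 4 with $t/2$ in place of $t$ and $G=H_t$.

For the last assertion, note that $\sqrt t\le H_t\le t$. Let $R'$ be the largest integer with

$$H_t^{2^{-R'}}\ge\max\{8192,\ 2\cdot10^{11}C'\}.$$

Then $R'=\log_2\log_2t-O_{C'}(1)$. If $R'\le0$, there is nothing to prove. If $R'\ge1$, the lower bound gives $\mathcal E(R',t)>C'/t$, so error $C'/t$ requires $R>R'$.

Conversely, let $R=\lceil\log_2\log_2t\rceil$ and $t\ge64$. Then $t/2\ge2^{R+1}$ and $H_t^{2^{-R}}\le2$, so Lemma 4 gives error at most $3200/t$. $\square$
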